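# Heterogeneous Hyperparameters Make Model Merging Asymptotically Lossless: Identification, Lower Bounds, and a Scaling Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** Model merging combines fine-tuned experts without access to their data. Existing theory treats differences between the experts' hyperparameters as a source of error. We ask whether they can instead supply the information that merging lacks, and we answer this for least-squares tasks in $\mathbb R^d$ whose Hessians are unknown and need not commute. (i) If all $N$ experts share one learning-rate schedule, every merging rule has worst-case excess error bounded away from zero. If $2d$ of the learning rates are randomly perturbed, however slightly, and disclosed, then one checkpoint per expert recovers the jointly trained model as $N\to\infty$ for generic tasks. (ii) For well-separated spectra and perturbations of relative size $\delta$, the minimax excess error is $N^{-\Theta(1/\log(1/\delta))}$, up to constant factors. (iii) The upper bound extends to minibatch SGD on finite datasets when batch and dataset sizes also vary. For diagonal Hessians, widely varying learning rates give a dimension-free error of order $(\log N)^6/N$.

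**Index Terms:** Model Merging, Heterogeneous Hyperparameters, Excess Error, Minimax Rates.

## I. Introduction

A pretrained model is often fine-tuned many times, by different people and for different tasks. Model merging [2]–[4] tries to assemble the resulting checkpoints into the model that joint training would have produced. The obstacle is already present in least squares. The joint optimum weights each task by its Hessian, which has $d(d+1)/2$ entries, while a checkpoint contains only $d$ numbers.

Li et al. [1] study merging when the experts have different learning-rate schedules, batch sizes and dataset sizes. They also observe that these settings are often unpublished. In their excess error bound, unequal schedules incur a $\chi^2$ penalty, and the terms caused by differences between tasks do not decrease with $N$. This suggests that merge-friendly experts should follow a common recipe.

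That bound concerns weighted averages, which leaves a basic question open: *if the merging rule is unrestricted, are experts with heterogeneous hyperparameters harder or easier to merge than experts with identical ones?*

They are easier, provided the hyperparameters are random and disclosed. The response of a checkpoint to a change of learning rate depends on the curvature of its task. No individual response is visible, because each task is trained once. Across many different tasks, however, the responses determine the average Hessian.

**Table I.** Worst-case excess error of the best merging rule.

| Fine-tuning protocol | Excess error | Result |
|---|---|---|
| Common schedule | $\Theta(1)$ | Theorem 3 |
| Perturbed by $\delta$, undisclosed | $\Theta(1)$ | Proposition 1 |
| Perturbed by $\delta$, disclosed | $N^{-\Theta(1/\log(1/\delta))}$ | Theorems 2, 3 |
| Widely varied, disclosed, diagonal Hessians | $O((\log N)^6/N)$ | Theorem 4 |

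The contributions are as follows.

- **Lossless Merging from Checkpoints.** Randomizing $2d$ steps of any stable schedule identifies the joint optimum. No similarity between tasks is assumed, and no data-dependent quantity other than the checkpoint is released.
- **A Two-Sided Scaling Law.** The number of experts needed for error $\varepsilon$ satisfies $\log N\asymp\log(1/\varepsilon)\log(1/\delta)$. The lower bound covers every way of perturbing the schedule and every merging rule.
- **A Role for Each Hyperparameter.** Varying learning rates reveals curvature. Varying batch sizes and dataset sizes cancels the biases caused by gradient noise and finite samples.

## II. Related Works

### A. Model Merging Methods

Task Arithmetic [2], TIES [3] and DARE [4] compute the merged model from checkpoints. Fisher merging [5] and RegMean [6] also require curvature statistics computed from each expert's data. RegMean is exact for least squares, at the cost of a Gram matrix per task. Empirically, mergeability depends on optimizer noise [7] and on training duration [8].

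**Open Questions:** These methods either do without curvature or have it transmitted. We ask whether it can be inferred from ordinary checkpoints.

### B. Theory of One-Shot Aggregation

The $\chi^2$ penalty in [1] comes from the analysis of unequal local training by Wang et al. [9]. Single-round optimization of quadratics can require $\Omega(d^2)$ bits [10], and data-agnostic merging can fail badly in the worst case [11].

Two positive results are closest to ours. Salehkaleybar et al. [12] obtain vanishing one-shot error as the number of machines grows, using purpose-built messages that encode gradient information at random locations. Mangold et al. [13] reduce the bias of multi-round federated averaging by extrapolating between step sizes, which requires running the same clients more than once.

Our tools have the following origins.

- Reading moments from randomized regressors is the method of random-coefficient regression [14]. When several outputs share their regressors, as our coordinates do, the joint law of the coefficients is in general not identified [15]. We bypass this obstruction with Prony's method, which is applied to the iterates of a single operator in [16].
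- The upper bound uses Ehrenpreis cutoffs [17], Lorentz's incomplete polynomials [18] and Richardson extrapolation.
- The lower bound uses the standard device of two priors with matching moments [19].

**Open Questions:** To our knowledge, no earlier result obtains vanishing excess error for worst-case dissimilar tasks from one gradient-descent checkpoint each, or determines how much hyperparameter variation this takes.

## III. Problem Formulation

Place the pretrained model at $x_0=0$. Task $i$ has a distribution $\mathcal P_i$ over matrix–vector pairs $(X,Y)$, with loss $\frac12\|Xx-Y\|^2$. This includes linearized fine-tuning with squared loss. Its risk is
$$F_i(x)=\tfrac12(x-\theta_i)^\top H_i(x-\theta_i)+\text{const}.$$
Write $g_i=H_i\theta_i$, and let $\bar H,\bar g$ be the averages over the $N$ tasks. The joint risk $F=\frac1N\sum_iF_i$ is minimized at $x^*=\bar H^{-1}\bar g$.

Gradient descent on a task $(H,\theta)$ with schedule $\eta=(\eta_1,\dots,\eta_K)$ returns
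$$x=p_\eta(H)g,\qquad p_\eta(h)=\frac{1-\prod_{k=1}^K(1-\eta_kh)}{h}.\tag{1}$$
Stochastic gradients are treated in Corollary 1.

**Definition 1 (Designs and merging rules).** Fix a base schedule $\bar\eta$. A *$\delta$-design* is a joint law for the $N$ schedules, independent of the tasks, under which every expert has $|\eta_k/\bar\eta_k-1|\le\delta$ for all $k$. In the *uniform design*, the first $2d$ rates are uniform on these intervals, independently across steps and experts, and the remaining rates equal $\bar\eta_k$. A *merging rule* is any possibly randomized map from the checkpoints and schedules to a model $\hat x$.

**Excess Error.** Put $\mathcal E(\hat x)=F(\hat x)-F(x^*)$. For the task class $\mathcal T$ specified below, define
$$\mathcal R_N(\delta)=\inf_{\delta\text{-designs, rules}}\ \sup_{\text{tasks in }\mathcal T^N}\mathbb E\,\mathcal E(\hat x).$$

**Remark 1 (Reading the Criterion).** "Lossless" refers to the comparison with joint training. The tasks may be chosen adversarially, but before the schedules are drawn. The perturbation moves each expert by only $O(\delta)$, and the disclosed schedules do not depend on the data.

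## IV. Theoretical Analysis

We state the assumptions, then the bounds, and then examine which ingredients are necessary. Proofs not given here are in the Appendix.

**Assumption 1 (Curvature).** Each task has $\mu I\preceq H\preceq LI$ and $\|\theta\|\le\sqrt d$, where $0<\mu<L$.

**Assumption 2 (Separation and Excitation).** The eigenvalues $h_1<\dots<h_d$ of $H$ are at least $\gamma$ apart, and its unit eigenvectors satisfy $a\le|\theta^\top e_j|\le1$. Here $\gamma>0$, $(d-1)\gamma<L-\mu$ and $0<a<1$.

**Assumption 3 (Base Schedule).** $K\ge2d$ and $0<\bar\eta_k<1/L$ for all $k$.

Let $\mathcal T$ be the class given by Assumptions 1 and 2. Positive constants $c,C,\delta_0,N_0$ depend only on $d,\mu,L,\gamma,a,\bar\eta$. We take $\delta_0\le1/2$ small enough that all perturbed rates stay below $1/L$.

**Remark 2 (Role of Assumption 2).** Call a task *generic* if $H$ has simple eigenvalues and $\theta$ is orthogonal to no eigenvector. This excludes a null set, and Assumption 2 is its quantitative form. For a non-generic task, all iterates lie in a proper invariant subspace of $H$, so no schedule reveals the curvature on its complement. Eigenvalues, eigenvectors and minimizers may all differ between tasks.

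### A. Excess Error under Heterogeneous Schedules

Define
$$r(h)=\prod_{k>2d}(1-\bar\eta_kh),\qquad v=r(H)g,\qquad m(u)=\big(u^\top H^lv\big)_{l=0}^{2d-1}.$$
Note that $r>0$ on $[0,L]$. The first lemma connects a single checkpoint to the vector $m(u)$.

**Lemma 1 (Moments from One Checkpoint).** Use the uniform design with $0<\delta\le\delta_0$. For each multi-index $\alpha\in\mathbb N^{2d}$ there is a function $W_\alpha(\eta)$ with $\|W_\alpha\|_{L^2}\le\delta^{-C|\alpha|}$ such that, for every task and every $u\in\mathbb R^d$,
$$\mathbb E_\eta\big[W_\alpha(\eta)\,(u^\top x)^{|\alpha|}\big]=m(u)^\alpha.$$

The second lemma is classical. For $h,c\in\mathbb R^d$, let $\mathfrak m(h,c)=(\sum_jc_jh_j^l)_{l=0}^{2d-1}$, and let $U=\{(h,c):h_1<\dots<h_d,\ \text{all }c_j\ne0\}$.

**Lemma 2 (Prony).** A signed measure on $\mathbb R$ with at most $d$ atoms is determined, among such measures, by its moments of order less than $2d$. The map $\mathfrak m$ is a real-analytic diffeomorphism from $U$ onto an open set.

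For a generic task, put $v_j=(v^\top e_j)e_j$. Then $m(u)=\mathfrak m(h,c)$ with $c_j=u^\top v_j$, and
$$H=\sum_jh_j\frac{v_jv_j^\top}{\|v_j\|^2},\qquad g=\sum_j\frac{v_j}{r(h_j)}.\tag{2}$$
Each summand involves only one pair $(h_j,v_j)$. For this reason the joint law of the pairs is never needed.

**(I). Identification.** The qualitative result does not use Assumption 2.

**Theorem 1 (Lossless Merging).** Under Assumption 3, use the uniform design with any $0<\delta\le\delta_0$. There is a single merging rule such that $\mathcal E(\hat x)\to0$ almost surely whenever the tasks are i.i.d. from a law $\Pi$ on generic tasks satisfying Assumption 1.

*Proof.* Enumerate the functions $m(u)^\alpha$, with $u$ rational, as $T_1,T_2,\dots$. They are continuous on the compact set of tasks satisfying Assumption 1. Averaging the statistics of Lemma 1 over the experts gives estimates $\hat T_l\to\mathbb E_\Pi T_l$ almost surely.

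From a countable weakly dense family of laws on this compact set, choose $\hat\Pi$ to minimize
$$\sum_l2^{-l}\min\{1,|\mathbb E_{\hat\Pi}T_l-\hat T_l|\}$$
to within $1/N$. Output $\hat x=(\mathbb E_{\hat\Pi}H)^{-1}\mathbb E_{\hat\Pi}g$.

Every weak limit point $\Pi'$ of $\hat\Pi$ agrees with $\Pi$ on all $T_l$. Bounded random vectors are determined by their moments, so $m(u)$ has the same law under $\Pi$ and $\Pi'$. By continuity this holds for every $u$.

By Fubini's theorem, for almost every $u$ we have $m(u)\in\mathfrak m(U)$ with $\Pi$-probability one, and hence with $\Pi'$-probability one. For a non-generic task, $m(u)$ is the moment vector of a measure with fewer than $d$ atoms. Lemma 2 therefore shows that $\Pi'$ is carried by generic tasks, and that $(h_j,u^\top v_j)$ has the same law under both measures.

The characteristic functions of $(h_j,v_j)$ thus agree almost everywhere, and so everywhere. By (2), $\Pi$ and $\Pi'$ give the same $\mathbb EH$ and $\mathbb Eg$. Compactness yields $\hat x\to(\mathbb E_\Pi H)^{-1}\mathbb E_\Pi g$. The law of large numbers gives the same limit for $x^*$. ∎

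**(II). Upper Bound.** Under Assumption 2 the convergence is polynomial, and the tasks need not be random.

**Theorem 2 (Upper Bound on Excess Error).** Under Assumptions 1–3, for $0<\delta\le\delta_0$ and all $N$,
$$\mathcal R_N(\delta)\le C\,N^{-c/\log(1/\delta)}.$$
The bound is attained by the uniform design, with a rule that averages polynomials of the checkpoints and solves one linear system.

**(III). Lower Bound.** The dependence of the exponent on $\delta$ cannot be improved.

**Theorem 3 (Lower Bound on Excess Error).** Under Assumptions 1–3, for $0<\delta\le\delta_0$ and $N\ge N_0$,
$$\mathcal R_N(\delta)\ge c\,N^{-C/\log(1/\delta)},\qquad\mathcal R_N(0)\ge c.$$

**Remark 3 (Scaling Law).** For small $\varepsilon$, the number of experts beyond which $\mathcal R_N(\delta)\le\varepsilon$ satisfies
$$\log N\asymp\log(1/\varepsilon)\,\log(1/\delta).$$
In particular, $\liminf_N\mathcal R_N(\delta)$ is positive at $\delta=0$ and zero at every $\delta>0$. The lower bound applies to averaging, TIES, DARE and every other data-free rule. The constants are not explicit, and our upper bound deteriorates with the dimension and with the length of the base schedule. Theorem 2 therefore describes what checkpoints determine, and is not a practical algorithm for large networks.

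### B. Stochastic Fine-Tuning and Necessary Conditions

In the setting of [1], expert $i$ holds $n_i$ independent samples from $\mathcal P_i$ and runs SGD with batch size $b_i$. We take batches to be drawn with replacement from that dataset.

**Corollary 1 (Heterogeneous Batch and Dataset Sizes).** Suppose also that $\|X\|,\|Y\|\le B$, and fix integers $b_0,n_0\ge1$. For a suitable $D=O(1+\log N/\log(1/\delta))$, draw $b_i/b_0$ and $n_i/n_0$ independently and uniformly from $\{1,\dots,D+1\}$, and disclose them. Then the bound of Theorem 2 holds for the population excess error, with constants depending also on $B$.

The merged model thus has polynomially small error although each expert holds only logarithmically many samples.

**Proposition 1 (Disclosure and Step Count).** In each of the following cases, every rule has worst-case expected excess error at least $c$ on $\mathcal T^N$, for every $N$.

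1. The schedules follow a $\delta$-design with $\delta\le\delta_0$, but the rule sees only the checkpoints.
2. Each expert takes at most $d$ gradient steps, with arbitrary disclosed rates.

## V. An Explicit Rule for Diagonal Curvature

In place of experiments, we give a case in which the rule is simple and its rate does not depend on $d$. Suppose each $H_i$ is diagonal with entries in $[\mu,L]$, with no gap condition. Suppose $a\rho_j\le|\theta_{ij}|\le\rho_j$ for known scales $\rho_j>0$ with $\sum_j\rho_j^2\le1$. Expert $i$ takes $K\ge2$ gradient steps at the constant rate $\eta_i=s_i/(KL)$, where the $s_i$ are independent and uniform on $(0,1]$.

Let $\phi_l$ be the orthonormal Legendre polynomials on $[0,1]$. Put $M=\lceil3\log N\rceil$ and
$$V_0(s)=\sum_{l\le M}\phi_l(0)\phi_l(s),\qquad V_1(s)=\sum_{l\le M}\phi_l'(0)\phi_l(s).$$
Compute
$$\hat g_j=\frac1N\sum_iV_0(s_i)\frac{x_{ij}}{K\eta_i},\qquad
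\hat h_j=-\frac{2KL}{(K-1)N}\sum_iV_1(s_i)\log\frac{|x_{ij}|}{s_i\rho_j}.$$
Clip $\hat h_j$ to $[\mu,L]$ and output $\hat x_j=\hat g_j/\hat h_j$. The rule regresses the log-magnitude of each normalized update on the learning rate, and reads the average curvature from the slope.

**Theorem 4 (Dimension-Free Rate).** With $\kappa=L/\mu$ and an absolute constant $C$, for $N\ge2$,
$$\mathbb E\,\mathcal E(\hat x)\le CL\kappa^2\log^2(e\kappa/a)\,\frac{(\log N)^6}{N}.$$

## VI. Conclusion

For least-squares tasks, a common fine-tuning schedule leaves an error that no merging rule removes. Any small random, disclosed variation of the schedule removes it asymptotically, with an exponent of order $1/\log(1/\delta)$. Publishing hyperparameters therefore changes what merging can achieve. Three questions remain: the sharp dependence on $d$, the exact number of steps required between $d+1$ and $2d$, and the extension beyond quadratic losses.

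## Appendix

In Sections A–D, rescale the losses and learning rates so that $L=1$. The *size* of a polynomial is the sum of the absolute values of its coefficients. For $k\in\mathbb N^d$, write $c^{2k}=\prod_jc_j^{2k_j}$.

### A. Preliminary Lemmas

**Proof of Lemma 1.** Let $\sigma_l$ be the elementary symmetric polynomials in $\eta_1,\dots,\eta_{2d}$, and set $t_l=(-1)^l\sigma_{l+1}$ for $0\le l<2d$. Expanding (1) gives
$$u^\top x=u^\top(I-r(H))\theta+\langle t,m(u)\rangle.$$
Let $s=|\alpha|\ge1$; for $s=0$ take $W_0=1$. Then $(u^\top x)^s$ is a polynomial in $t$ of degree at most $s$, and its $t^\alpha$ coefficient is $(s!/\alpha!)\,m(u)^\alpha$.

For any polynomial $Q$ of degree at most $s$, with suprema over complex arguments,
$$|[t^\alpha]Q|\le\sup_{|t_l|\le1}|Q(t)|\le\sup_{|\eta_k|\le2}|Q(t(\eta))|\le(C/\delta)^{2ds}\|Q\circ t\|_{L^2}.$$
The first inequality is Cauchy's estimate. The second holds because a monic polynomial with coefficients bounded by 1 has all its roots in $|z|\le2$. For the third, $Q\circ t$ has degree at most $s$ in each $\eta_k$. Expand it in products of orthonormal Legendre polynomials on the sampling intervals. On $[-1,1]$ with the uniform law, the one of degree $l$ is bounded at $z\in\mathbb C$ by $\sqrt{2l+1}\,(2|z|+1)^l$, and here $|z|\le C/\delta$.

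Thus $Q\circ t\mapsto(\alpha!/s!)[t^\alpha]Q$ is a well-defined functional of norm at most $\delta^{-Cs}$ on a subspace of $L^2$. Take $W_\alpha$ to be its Riesz representative. ∎

**Proof of Lemma 2.** The difference of two such measures has at most $2d$ atoms and $2d$ vanishing moments, so it is zero by the Vandermonde determinant. Hence $\mathfrak m$ is injective on $U$. Up to sign, its Jacobian is $\prod_jc_j$ times a confluent Vandermonde determinant, which is nonzero on $U$. The analytic inverse function theorem applies. ∎

Prony inversion is singular where some $c_j$ vanishes, and this happens for some directions $u$. The next lemma shows that multiplying by high powers of all the $c_j$ restores exponentially accurate polynomial approximation. Let $\mathcal K$ be the set of $(h,c)$ with $h_j\in[\mu,1]$, $h_{j+1}-h_j\ge\gamma$ and $|c_j|\le1$.

**Lemma 3 (Polynomial Prony Inversion).** Let $\varphi$ be one of the functions $h_j$ or $c_j/r(h_j)$. For every $A\ge1$ there is $C_A$ with the following property. If $q\ge1$ and $q\le k_l\le Aq$ for all $l$, then some polynomial $\Phi$ of degree at most $C_Aq$ and size at most $e^{C_Aq}$ satisfies
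$$\sup_{\mathcal K}|\Phi\circ\mathfrak m-\varphi\,c^{2k}|\le C_Ae^{-Aq}.$$

*Proof.* Constants here may depend on $A$, but not on $q$ or $k$. Let
$$E=\mathfrak m\big(\mathcal K\cap\{\textstyle\prod_jc_j^2\ge e^{-A}\}\big),\qquad f=(\varphi c^{2k})\circ\mathfrak m^{-1}.$$
The set $E$ is compact in $\mathfrak m(U)$. Choose $\rho\in(0,1)$ so that its closed $2\rho$-neighborhood $E'$, in the maximum norm, lies in $\mathfrak m(U)$. After shrinking $\rho$, the functions $c_j\circ\mathfrak m^{-1}$ and $\varphi\circ\mathfrak m^{-1}$ extend holomorphically, with a common bound, to the polydisc of radius $\rho$ around each point of $E'$. Cauchy's estimate gives $|\partial_l^jf|\le e^{C_1q}j!\rho^{-j}$ on $E'$.

Let $M>2d$ be an integer. Rescale a fixed smooth, compactly supported probability density to the cube of half-side $\rho/(2M)$. Convolve $M$ copies of it with the indicator of the $\rho$-neighborhood of $E$. The result $\chi$ takes values in $[0,1]$, equals 1 on $E$, and is supported in the interior of $E'$. Placing each derivative on a different copy gives $|\partial_l^j\chi|\le(CM)^j$ for $j\le M$. By the Leibniz rule,
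$$|\partial_l^M(\chi f)|\le e^{C_1q}(C_2M)^M.$$

Expand $\chi f$ in a Fourier series on $[-d-2,d+2]^{2d}$, which contains $E'$ and $\mathfrak m(\mathcal K)$. The coefficient at frequency $\omega$ is at most
$$e^{C_1q}\min\{1,(C_2M/\|\omega\|_\infty)^M\}.$$
Discarding the frequencies with $\|\omega\|_\infty>3C_2M$ costs at most $Ce^{C_1q}M^{2d}3^{-M}\le Ce^{C_1q-M}$.

Replace each of the remaining $O(M^{2d})$ exponentials by its Taylor polynomial of degree $C_3M$. For $C_3$ large, each replacement has error at most $3^{-M}$ on the cube, and its size is at most $e^{\|\omega\|_1}\le e^{CM}$. Take real parts and set $M=\lceil(C_1+A)q\rceil+2d+1$. This gives $\Phi$ of the required degree and size, with $|\Phi-\chi f|\le Ce^{-Aq}$ on the whole cube.

By the uniqueness statement in Lemma 2, $(\chi f)\circ\mathfrak m=(\chi\circ\mathfrak m)\,\varphi c^{2k}$ on $\mathcal K$. This differs from $\varphi c^{2k}$ only where $\prod_jc_j^2<e^{-A}$. At such points $c^{2k}\le e^{-Aq}$, and $\varphi$ is bounded. ∎

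### B. Proof of Theorem 2

Fix an integer $q\ge1$. For a task in $\mathcal T$, the numbers $w_j=\|v_j\|^2$ lie in $[w_*,1]$, where $w_*=(\mu\,r(1)\,a)^2$.

**Step 1: Polynomials with Only High Powers.** There are polynomials $P_0,P_1$, with all exponents in $[q,A_0q]$ and size at most $e^{A_0q}$, that approximate $1$ and $\log w$ respectively to within $Ce^{-q}$ in $C^1([w_*,1])$. Here $A_0$ is a constant.

To see this, let $f$ be either target. On the disc $|w-1|\le1-w_*/4$, the function $w^{-q}f(w)$ is holomorphic and bounded by $C(4/w_*)^q$. Its Taylor series at 1 converges geometrically on $|w-1|\le1-w_*/2$. Truncate it at a large constant multiple of $q$ and multiply by $w^q$. The error is then at most $Ce^{-q}$ on the smaller disc. Cauchy's estimates give the derivative bound and the size bound.

Define
$$\Psi_0(w)=\prod_lP_0(w_l),\qquad\Psi_j(w)=P_1(w_j)\prod_{l\ne j}P_0(w_l)\quad(1\le j\le d),$$
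and write $\Psi_j=\sum_ka_{jk}w^k$. On $[w_*,1]^d$,
$$\Psi_0=1+O(e^{-q}),\qquad w_l\,\partial_l\Psi_j=\mathbf 1_{\{l=j\}}+O(e^{-q}).\tag{3}$$

**Step 2: Averaging over Directions.** Let $u$ be uniform on the unit sphere, and put $c_j=u^\top v_j$, so that $(h,c)\in\mathcal K$. Set
$$Z_k=\mathbb E\prod_lu_l^{2k_l},\qquad Z_{k,j}=\mathbb E\,u_j^2\prod_lu_l^{2k_l}=\frac{2k_j+1}{d+2|k|}Z_k.$$
The event that all $u_l^2\ge1/(2d)$ has positive probability, so $1/Z_k$ and $1/Z_{k,j}$ are at most $C(2d)^{|k|}$. In the eigenbasis of $H$, odd moments vanish, and therefore
$$\mathbb E_u\big[((d+2|k|)uu^\top-I)\,c^{2k}\big]=2Z_kw^k\sum_lk_l\,e_le_l^\top,\qquad
\mathbb E_u\big[u\,c_jc^{2k}\big]=Z_{k,j}w^kv_j.$$
Combining these with (2) and (3),
$$\sum_{j=1}^d\sum_k\frac{a_{jk}}{2Z_k}\,\mathbb E_u\big[((d+2|k|)uu^\top-I)\,h_jc^{2k}\big]=\sum_{j,l}h_j\,(w_l\partial_l\Psi_j)\,e_le_l^\top=H+O(e^{-q}),\tag{4}$$
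$$\sum_{j=1}^d\sum_k\frac{a_{0k}}{Z_{k,j}}\,\mathbb E_u\Big[u\,\frac{c_j}{r(h_j)}c^{2k}\Big]=\Psi_0\,g=g+O(e^{-q}).\tag{5}$$

**Step 3: Passing to Checkpoints.** In (4) and (5), the factors multiplying the functions $\varphi c^{2k}$ do not depend on the task. Their total norm is at most $e^{A_1q}$ for a constant $A_1$. Apply Lemma 3 with $A=\max\{A_0,A_1+1\}$ to replace each $\varphi c^{2k}$ by a polynomial in $m(u)$. This adds an error of $O(e^{-q})$.

Now replace each monomial $m(u)^\alpha$ by $W_\alpha(\eta)(u^\top x)^{|\alpha|}$ and carry out the average over $u$. We obtain task-independent statistics $S^H$ and $S^g$ of the form
$$S(\eta,x)=\sum_{|\beta|\le Cq}G_\beta(\eta)\,x^\beta,\qquad\sum_\beta\|G_\beta\|_{L^2}\le\delta^{-Cq}.\tag{6}$$
By Lemma 1, their expectations are within $Ce^{-q}$ of $H$ and $g$ for every task in $\mathcal T$. Since $\|x\|\le\sqrt d$ and $\delta\le1/2$, their second moments are at most $\delta^{-C_4q}$.

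**Step 4: Excess Error.** Let $\hat g$ be the average of $S^g$ over the experts. Let $\hat H$ be the Frobenius projection of the average of $S^H$ onto the convex set $\{\mu I\preceq H\preceq I\}$, which contains $\bar H$. Output $\hat x=\hat H^{-1}\hat g$. Then
$$\hat x-x^*=\hat H^{-1}\big[(\hat g-\bar g)-(\hat H-\bar H)x^*\big],\qquad\|x^*\|\le\sqrt d/\mu.$$
The schedules are independent, so
$$\mathbb E\,\mathcal E(\hat x)\le C\big(e^{-2q}+\delta^{-C_4q}/N\big).$$
Choose $q=\lfloor\log N/(2C_4\log(1/\delta))\rfloor$. The bound becomes $C(N^{-1/(C_4\log(1/\delta))}+N^{-1/2})$, as required. If this $q$ is zero, the claimed bound is of constant order and $\hat x=0$ attains it. ∎

### C. Proof of Corollary 1

Consider a product of at most $D$ averages, each of a bounded function over the same $b$ i.i.d. samples. Expand it and group the terms by which sample indices coincide. Its expectation is a polynomial in $1/b$ of degree at most $D$. The constant term is the product of the means, and every coefficient is a linear combination of products of at most $D$ moments.

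The SGD output is affine in each step's batch average of $(X^\top X,X^\top Y)$. Let $D$ be $K$ times the degree in (6). Apply the observation to the batches, which are independent given the dataset, and then to the empirical moments of the dataset. It follows that $\mathbb E[x^\beta\mid\eta,b,n]$ is a polynomial of degree at most $D$ in each of $1/b$ and $1/n$. Its constant term is the value of $x^\beta$ under population gradient descent.

The Lagrange weights for extrapolating from the nodes $1/j$, $1\le j\le D+1$, to zero are $\omega_j=\prod_{l\ne j}j/(j-l)$. They satisfy
$$\sum_j|\omega_j|\le2^D(D+1)^D/D!\le e^{CD}.$$
Multiply the statistics (6) by $(D+1)^2\omega_{b/b_0}\omega_{n/n_0}$. Their expectations are now exactly those of Step 3. The SGD iterates are bounded in terms of $K$ and $B$, so the second moments remain at most $\delta^{-Cq}$. Step 4 applies unchanged. ∎

### D. Proofs of Theorem 3 and Proposition 1

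**Step 1: A Family of Tasks.** Use diagonal tasks whose coordinates $j\ge2$ have curvature $1-(d-j)\gamma$ and minimizer 1. Only the first coordinate varies. Write $p=p_{\bar\eta}$, which has degree exactly $K-1$ and is positive on $(0,1]$.

Give the first coordinate curvature $h$ and minimizer $e^y/(hp(h))$. By continuity, there are nondegenerate compact intervals $I,J$ such that this task lies in $\mathcal T$ for all $(h,y)\in I\times J$. By (1), the first coordinate of its checkpoint is
$$e^y(1+\tau_\eta(h)),\qquad\tau_\eta=(p_\eta-p)/p.$$
For $\delta_0$ small, $|\tau_\eta|\le C\delta\le1/2$ on $I$.

**Step 2: Two Laws for the Curvature.** For $q\ge1$, let $M=q(K-1)+1$, and let $z_0,\dots,z_M$ be equally spaced across $I$. Define the signed measure
$$\nu=\sum_{j=0}^M(-1)^{M-j}\binom Mj\,p(z_j)^q\,\mathrm{Dirac}_{z_j}.$$
An $M$-th finite difference annihilates polynomials of degree less than $M$. Hence $\int Qp^{-q}\,d\nu=0$ whenever $\deg Q\le q(K-1)$. In particular, $\nu$ annihilates $1$, $1/p$, and $\tau_\eta^j$ for all $j\le q$ and all $\eta$.

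The polynomial $hp(h)^q$ has degree exactly $M$, so
$$\Big|\int h\,d\nu\Big|=M!\,(|I|/M)^M\prod_k\bar\eta_k^{\,q}\ge e^{-Cq},\qquad\|\nu\|_{\rm TV}\le e^{Cq}.$$
Let $\nu_+$ and $\nu_-$ be the normalized positive and negative parts of $\nu$. They agree on $1/p$ and on the first $q$ powers of every $\tau_\eta$, but their means differ by at least $e^{-C_5q}$.

**Step 3: Indistinguishable Checkpoints.** Draw the tasks independently, with $h\sim\nu_\pm$ and $y$ independent of $h$. Let the density $\psi$ of $y$ be the convolution of $q+3$ uniform densities of width $|J|/(q+3)$, positioned in $J$. Then $\psi\in C^{q+1}$ and $\|\psi^{(j)}\|_1\le(Cq)^j$ for $j\le q+1$.

Given $\eta$, the logarithm of the first checkpoint coordinate has density $\mathbb E_h\,\psi(\cdot-\log(1+\tau_\eta(h)))$. We have
$$\partial_\tau^{q+1}\psi(\cdot-\log(1+\tau))=\frac{(-1)^{q+1}}{(1+\tau)^{q+1}}\big[\partial(\partial+1)\cdots(\partial+q)\psi\big](\cdot-\log(1+\tau)).$$
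For $|\tau|\le1/2$, this has $L^1$ norm at most $(Cq)^{q+1}$.

Expand to order $q$ at $\tau=0$. The polynomial terms have equal expectations under $\nu_+$ and $\nu_-$. For $\delta_0$ small, the two checkpoint laws are therefore within total variation distance
$$\frac{(Cq)^{q+1}(C\delta)^{q+1}}{(q+1)!}\le(C'\delta)^{q+1}\le\delta^{q/2}.$$
Choose $q=\lceil2\log(4N)/\log(1/\delta)\rceil$. Conditionally on any $N$ schedules, the two joint laws are within total variation $1/4$. The same then holds under every $\delta$-design. For $\delta=0$, take $q=1$, in which case the laws coincide.

**Step 4: Separated Optima.** Under the two priors, the first coordinate $x_1^*$ is within mean squared distance $C/N$ of
$$\xi_\pm=\frac{\mathbb E[e^y]\;\mathbb E_\pm[1/p(h)]}{\mathbb E_\pm[h]}.$$
The numerators agree and are bounded below, so $\Delta=|\xi_+-\xi_-|\ge ce^{-C_5q}$. Le Cam's two-point inequality gives
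$$\max_\pm\mathbb E_\pm(\hat x_1-\xi_\pm)^2\ge\frac{\Delta^2}{8}\Big(1-\frac14\Big).$$
Since $\mathcal E(\hat x)\ge\frac\mu2(\hat x_1-x_1^*)^2$,
$$\mathcal R_N(\delta)\ge\frac\mu2\Big(\frac{3\Delta^2}{64}-\frac CN\Big).$$
For $\delta>0$ we have $\Delta^2\ge c(4N)^{-4C_5/\log(1/\delta)}$. Choose $\delta_0$ so that $4C_5/\log(1/\delta_0)\le1/2$. The term $C/N$ is then absorbed for $N\ge N_0$, uniformly in $\delta$. For $\delta=0$, $\Delta$ is a positive constant. This proves Theorem 3. ∎

**Proof of Proposition 1.** For part 1, use the family of Step 1. Fix $h_+\ne h_-$ in $I$ and $y_0$ in the interior of $J$. Draw an independent copy $(\eta'_i)_{i\le N}$ of the $N$ schedules $(\eta_i)_{i\le N}$. Under hypothesis $\pm$, give task $i$ curvature $h_\pm$ and
$$e^{y_i}=e^{y_0}(1+\tau_{\eta_i'}(h_\mp)).$$
These tasks lie in $\mathcal T$ when $\delta_0$ is small. Their checkpoints have first coordinates
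$$e^{y_0}(1+\tau_{\eta_i'}(h_\mp))(1+\tau_{\eta_i}(h_\pm)).$$
Exchanging the two copies shows that the checkpoints have the same joint law under both hypotheses. On the other hand, $x_1^*=e^{y_0}(1+O(\delta))/(h_\pm p(h_\pm))$, and $hp(h)$ is strictly increasing on $(0,1]$. For $\delta_0$ small, the two optima are a constant apart, which proves the claim.

For part 2, take an interior task $(H,\theta)$ of $\mathcal T$. The vectors $\theta,H\theta,\dots,H^{d-1}\theta$ form a basis. Choose a unit vector $z$ orthogonal to all of them except $\theta$, so that $z^\top\theta\ne0$. For small $s>0$, the task with $H'=H+szz^\top$ and $\theta'=H'^{-1}g$ lies in $\mathcal T$, and $\theta'\ne\theta$.

By induction, $H'^lg=H^lg$ for $l\le d-1$. By (1), the two tasks give the same checkpoint under every schedule of at most $d$ steps. No rule can distinguish $N$ copies of one from $N$ copies of the other. ∎

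### E. Proof of Theorem 4

Let $h_{ij}$ be the diagonal entries of $H_i$. By (1),
$$x_{ij}=K\eta_i\,g_{ij}\,\zeta(s_i;h_{ij}),\qquad\zeta(s;h)=\frac1K\sum_{k=0}^{K-1}\Big(1-\frac{sh}{KL}\Big)^k.$$
Here $\zeta(0;h)=1$ and $\partial_s\log\zeta(0;h)=-(K-1)h/(2KL)$. For complex $|s|\le6/5$,
$$|\zeta-1|\le\int_0^1(e^{6t/5}-1)\,dt<0.94.$$
Thus $\zeta$ and $\log\zeta$ are holomorphic and uniformly bounded on this disc. Their Taylor polynomials of degree $M$ have error $O((5/6)^M)=O(N^{-1/2})$ on $[0,1]$.

For polynomials $P$ of degree at most $M$, we have $\mathbb E[V_0P]=P(0)$ and $\mathbb E[V_1P]=P'(0)$. Since $|\phi_l(0)|=\sqrt{2l+1}$ and $|\phi_l'(0)|=l(l+1)\sqrt{2l+1}$, both kernels have squared $L^2$ norm $O(M^6)$. Moreover,
$$\log\frac{|x_{ij}|}{s_i\rho_j}=\log\frac{|g_{ij}|}{L\rho_j}+\log\zeta(s_i;h_{ij}).$$
The first term does not depend on $s_i$ and is at most $\log(\kappa/a)$ in absolute value. Adding squared bias and variance gives
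$$\mathbb E(\hat g_j-\bar g_j)^2\le\frac{CL^2\rho_j^2M^6}{N},\qquad
\mathbb E(\hat h_j-\bar H_{jj})^2\le\frac{CL^2M^6\log^2(e\kappa/a)}{N}.$$
Clipping does not increase the second error. Finally, $|x_j^*|\le\rho_j$, so
$$\mathcal E(\hat x)\le\frac L{\mu^2}\sum_j\Big[(\hat g_j-\bar g_j)^2+\rho_j^2(\hat h_j-\bar H_{jj})^2\Big].$$
Taking expectations and using $\sum_j\rho_j^2\le1$ completes the proof. ∎
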